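\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\newcommand{\isdef}{\stackrel{\triangle}{=}}
\newcommand{\nn}{\nonumber}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\rmT}{{\rm T}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\SC}{{\mathcal C}}
\newcommand{\SD}{{\mathcal D}}
\newcommand{\SH}{{\mathcal H}}
\newcommand{\SK}{{\mathcal K}}
\newcommand{\SR}{{\mathcal R}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\SU}{{\mathcal U}}
\newcommand{\SV}{{\mathcal V}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\title{Exact Constraint Lifting and Adaptive Control of Linear Systems with Convex Constraints}
\author{Claude}
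\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs an exact constraint lifting for every stabilizable continuous-time linear system whose state and input must remain in a closed convex set with the origin in its interior.
The usual componentwise sigmoid is replaced by the gradient of the log-Laplace transform of an occupation measure of safe trajectories.
A softmax average of the inputs along these trajectories is then a real-analytic feedback that satisfies the constraints and has a strict, convex barrier Lyapunov function.
A suitable countable family of trajectories gives one such feedback on the whole interior of the set of states that can be safely steered to the origin.
For controllable systems and nonnegative convex costs that are at most quadratic near the origin, this feedback can also be made arbitrarily close to optimal on any compact subset.
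A finite family gives, without a model, a feedback on the interior of its convex hull, provided that this interior contains the origin and the terminal states.
For bounded state constraints, the lifting yields an adaptive controller that solves no optimization problem after initialization.
It ensures safety, boundedness, and convergence under an unknown, linearly bounded matched drift and unknown diagonal input gains of known sign, provided that the actuators can produce the net inputs allowed by the constraint set.
\end{abstract}

\noindent\textbf{Keywords:}
Constraint lifting, adaptive control, state and input constraints, Lyapunov stability.

\section{Introduction}

A constrained control problem has a largest set of initial states from which it can be solved, and the theory of invariant sets describes this set \cite{blanchini}.
A designer would like a smooth feedback that works throughout it.
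If the plant is uncertain, one also wants a Lyapunov function that grows without bound at the boundary of the set, since adaptive design starts from such a function.

Barrier Lyapunov functions \cite{tee}, control barrier functions \cite{ames}, and their adaptive versions \cite{taylor,dorsey} enforce constraints once a valid certificate is available.
Universal formulas convert compatible certificates into explicit feedback laws \cite{wang,ong}.
The difficulty is to find the certificate.
Constructions for integrator chains \cite{doeser} and constructions that smooth the constraints \cite{liu} certify, in general, only a subset of the feasible states.

Portella Delgado and Goel \cite{source} use constraint lifting for a second-order strict-feedback plant with unknown drift and input coefficients.
They write each state as a sigmoid, such as $\tanh$, of an unconstrained variable, and they place its integral $\log\cosh$ in the Lyapunov function.
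This gives an explicit adaptive law on an entire box.
It is possible because, at order two and with an unlimited input, every state in the open box can be stopped in time.
Once the acceleration or the input is bounded, the set to be lifted is no longer a product of intervals.
This paper determines what can then replace the sigmoid.

For constrained linear systems, the largest domain of attraction can be approximated by means of smooth Lyapunov functions \cite{miani}, and the recoverable region can be stabilized semiglobally by continuous feedback \cite{stoorvogel}.
When only the input is constrained, optimal control gives a continuous feedback on the whole null-controllable region \cite{goebel}.
Barrier-based predictive control \cite{wills} optimizes online over a horizon.
The works closest to ours are vertex control \cite{gutman} and the interpolation of stored trajectories in \cite{rosolia}.
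Both write the state of a discrete-time system as a convex combination of stored states and apply the same combination of stored inputs.
Their Lyapunov functions are piecewise affine and are not barriers.

Our starting point is that $\log\cosh$ is the log-Laplace transform of the uniform measure on $\{-1,1\}$.
We replace this measure by one that records the time spent along safe trajectories.
The derivative of the Lyapunov function then becomes an integral of exact time derivatives, and Jensen's inequality fixes its sign.
Several ingredients are classical.
These are the mean map of an exponential family \cite{barndorff}, which also underlies the entropic barrier \cite{bubeck} and maximum-entropy interpolation \cite{sukumar}; the balance equation for occupation measures \cite{rantzer,lasserre}; and the inheritance of entropy dissipation by maximum-entropy closures \cite{levermore}.
The increasing gain and the barrier gain in our adaptive law come from high-gain and funnel control \cite{berger}.
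We are not aware of an earlier use of these ingredients to construct a constraint lifting.

Three main results follow for stabilizable linear systems with convex constraints.
First, finitely many safe trajectories give an analytic safe stabilizer on the interior of their convex hull, without a model, if that interior contains the origin and the terminal states.
Second, countably many trajectories give one such stabilizer on the entire interior of the recoverable region.
For controllable systems and convex costs that are at most quadratic near the origin, the loss of performance on a given compact subset can be made arbitrarily small.
Third, if the state constraint is bounded, each of these liftings gives an explicit adaptive controller under the matching and actuator conditions stated below.

Section \ref{sec:problem} states the problem.
Section \ref{sec:lifting} constructs the lifting and then designs and analyzes the adaptive controller.
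Section \ref{sec:motor} applies the results to a DC motor, and Section \ref{sec:conclusions} discusses their limits.
The performance bound is proved in the appendix.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{align}
    \dot x &= Ax+Bv, \label{eq:plant}\\
    v &= f(t,x)+G(t,x)u, \label{eq:actuator}
\end{align}
where $x\in\BBR^n$ is the state, $v\in\BBR^m$ is the net input, and $u\in\SU$ is the control.
The set $\SU$ is a product of closed, possibly unbounded intervals that contain zero.
Let $\SC\subset\BBR^{n+m}$ be a constraint set for $(x,v)$, and let $\SSS$ be its projection on the state space.
The desired equilibrium has been translated to the origin.
The first assumption holds throughout.

\begin{assumption}
\label{ass:basic}
The pair $(A,B)$ is stabilizable, $B$ has full column rank, and $\SC$ is closed and convex with the origin in its interior.
\end{assumption}

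The rank condition only excludes redundant inputs, and Remark \ref{rem:rank} removes it from the nonadaptive results.

A trajectory of \eqref{eq:plant} is \textit{admissible} if $v$ is measurable and locally bounded and $(x(t),v(t))\in\SC$ for all $t$.
The \textit{recoverable region} $\SR$ is the set of initial states of admissible trajectories with $x(t)\to0$.
It is convex and contains a neighborhood of the origin.
Define $\SD\isdef\inte\SR$.

In the nominal problem, $v$ is assigned directly, and the aim is one admissible stabilizing feedback on all of $\SD$.
In the adaptive problem, $u$ must be generated without $f$ or $G$ so that
$i)$ $x(t)\in\SSS$ and $u(t)\in\SU$ for all $t\ge0$,
$ii)$ all signals are bounded, and
$iii)$ $x(t)\to0$.
Only the adaptive problem uses the next two assumptions.

\begin{assumption}
\label{ass:uncertainty}
There is a known $R$ such that $|x|\le R$ on $\SSS$.
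On $[0,\infty)\times\SSS$, the functions $f$ and $G$ are continuous, $|f(t,x)|\le L|x|$, and $G$ is diagonal with entries in $[\underline g,\overline g]$.
The positive constants $L,\underline g,\overline g$ are unknown.
\end{assumption}

\begin{assumption}
\label{ass:authority}
For all $t\ge0$ and $(x,v)\in\SC$, the control $G(t,x)^{-1}(v-f(t,x))$ belongs to $\SU$.
\end{assumption}

\begin{remark}
Gains of known sign are made positive by changing signs in $u$.
Assumption \ref{ass:authority} is automatic if $\SU=\BBR^m$.
It also holds if the plant is linear and time invariant and $\SC$ expresses its actual state and actuator limits.
\end{remark}

An example is a DC motor with armature inductance,
\begin{align}
    \dot\theta&=\omega, \qquad
    J_{\rm m}\dot\omega=-b\omega+K_{\rm t}I_{\rm a}, \nn\\
    L_{\rm a}\dot I_{\rm a}&=-K_{\rm b}\omega-R_{\rm a}I_{\rm a}+u,
    \label{eq:motor}
\end{align}
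with positive coefficients and with limits on the angle $\theta$, speed $\omega$, current $I_{\rm a}$, and voltage $u$.

\section{Constraint Lifting Framework}
\label{sec:lifting}

We first identify the properties of a measure that make its log-Laplace transform a constraint lifting.
Under an integral sign, $(\xi,w)$ denotes a point of $\SC$.

\begin{definition}
\label{def:measure}
Let $\SH\subset\BBR^n$ be open and convex with $0\in\SH$.
A probability measure $\mu$ on $\SC$ is a \emph{lifting measure} for $\SH$ if the following hold.
\begin{enumerate}
\item[(a)] $\int(1+|w|^2)e^{s|\xi|}\rmd\mu<\infty$ for all $s>0$, and $\int(\xi,w)\rmd\mu=0$.
\item[(b)] $\xi\in\SH$ almost surely, and $\xi$ belongs with positive probability to every open half-space that meets $\SH$.
\item[(c)] There is $c>0$ such that, for all $\zeta\in\BBR^n$,
\begin{align}
    \Delta(\zeta)\isdef-\int\zeta^\rmT(A\xi+Bw)e^{\zeta^\rmT\xi}\rmd\mu\ge c|\zeta|^2.
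    \label{eq:Delta}
\end{align}
\end{enumerate}
\end{definition}

Given such a measure, define
\begin{align}
    Z(\zeta)&\isdef\int e^{\zeta^\rmT\xi}\rmd\mu,
    \qquad \SV\isdef\log Z,\\
    (\psi(\zeta),\kappa(\zeta))&\isdef\frac1{Z(\zeta)}\int(\xi,w)e^{\zeta^\rmT\xi}\rmd\mu,
    \label{eq:softmax}\\
    V(x)&\isdef\sup_{\zeta\in\BBR^n}\big(\zeta^\rmT x-\SV(\zeta)\big).
\end{align}
Thus $(\psi,\kappa)$ is the mean of the probability measure $\rmd\mu_\zeta\isdef e^{\zeta^\rmT\xi}\rmd\mu/Z(\zeta)$.
Moreover, $\psi=\nabla\SV$, and $H\isdef\nabla^2\SV$ is the covariance of $\xi$ under $\mu_\zeta$.
The functions $\psi$ and $\SV$ take the places of the sigmoid and its integral in \cite{source}.

\begin{proposition}
\label{prop:lifting}
Let $\mu$ be a lifting measure for $\SH$.
Then $\psi$ is a real-analytic diffeomorphism of $\BBR^n$ onto $\SH$, with inverse $\phi=\nabla V$.
On $\SH$, the function $V$ is analytic, strictly convex, and positive definite, and its sublevel sets are compact subsets of $\SH$.
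The analytic feedback
\begin{align}
    v=\kappa(\zeta),\qquad\zeta=\phi(x),
    \label{eq:feedback}
\end{align}
satisfies $(x,v)\in\SC$ and
\begin{align}
    \dot V=-\Delta(\zeta)/Z(\zeta).
    \label{eq:Vdot}
\end{align}
Every closed-loop solution that starts in $\SH$ remains there and converges to the origin, which is locally exponentially stable.
\end{proposition}

\begin{proof}
By (a), $\SV$, $\psi$, and $\kappa$ are analytic.
By (b), $\xi$ is not confined to a hyperplane, so $H$ is positive definite.
Hence $\psi$ is injective and has an analytic inverse on its range.

Let $y\in\SH$ and $\nu\ne0$.
By (b), $\nu^\rmT(\xi-y)>0$ with positive probability, so
\begin{align}
    \SV(s\nu)-s\nu^\rmT y=\log\int e^{s\nu^\rmT(\xi-y)}\rmd\mu
    \label{eq:ray}
\end{align}
tends to $+\infty$ with $s$.
The convex function $\SV(\zeta)-\zeta^\rmT y$ therefore has a minimizer, at which $\psi(\zeta)=y$.
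If $y\notin\SH$, choose $\nu$ such that $\nu^\rmT(\xi-y)<0$ for all $\xi\in\SH$.
Then \eqref{eq:ray} tends to $-\infty$, so $V(y)=\infty$ and $y$ is not in the range of $\psi$.

On $\SH$, it follows that $V(x)=\phi(x)^\rmT x-\SV(\phi(x))$, $\nabla V=\phi$, and $\nabla^2V=H(\phi(x))^{-1}$.
Since $\psi(0)=0$ and $\SV(0)=0$, $V$ is positive definite.
On $\BBR^n$, $V$ is lower semicontinuous and $V(x)\ge|x|-\max_{|\zeta|=1}\SV(\zeta)$.
Its sublevel sets are thus compact, and they lie in $\SH$.

The mean $(\psi,\kappa)$ belongs to the closed convex set $\SC$.
By linearity, $\dot V=\zeta^\rmT(A\psi+B\kappa)=-\Delta/Z$.
On a sublevel set, $Z$ is bounded and $V$, $|x|^2$, and $|\zeta|^2$ are within constant factors of one another.
By \eqref{eq:Delta}, the set is invariant and $V$ decays exponentially on it.
\end{proof}

\begin{remark}
Product measures cannot suffice in general.
For the triple integrator, let $V=V_1(x_1,x_2)+V_2(x_3)$ be smooth and positive definite, with compact sublevel sets in a bounded open product set.
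At $x_3=0$, every input gives $\dot V=x_2\,\partial V_1/\partial x_1$.
For small fixed $x_2>0$, this is positive somewhere, because $V_1$ tends to infinity as $x_1$ increases to the boundary.
\end{remark}

\subsection{Construction from Trajectories}

Let $(x_i,v_i)\colon[0,T_i]\to\SC$, $i\in I$, be a finite or countable family of admissible trajectories with $0<T_i<\infty$.
Let $\SH$ be the interior of the convex hull of all states that they visit.
We call the family a \textit{library} for $\SH$ if the origin and all terminal states $x_i(T_i)$ lie in one compact subset of $\SH$.
A \textit{tail} is the part of a trajectory that follows a time less than $T_i$, shifted to start at time zero.

\begin{proposition}
\label{prop:weights}
After finitely many tails are added to a library, there are weights $\pi_i>0$, computed from the state trajectories alone, and $c>0$ such that
\begin{align}
    &\sum_i\pi_i(1+T_i)(1+\|\dot x_i\|_\infty^2)e^{\|x_i\|_\infty^2}<\infty,
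    \label{eq:summable}\\
    &\sum_i\pi_i\big(x_i(0)-x_i(T_i)\big)=0,
    \label{eq:balance}\\
    &\sum_i\pi_i\big(e^{\zeta^\rmT x_i(0)}-e^{\zeta^\rmT x_i(T_i)}\big)\ge c|\zeta|^2,
    \quad\zeta\in\BBR^n.
    \label{eq:jensen}
\end{align}
\end{proposition}

\begin{proof}
The states visited before the terminal times are dense among all visited states.
By compactness, finitely many of them span a polytope $P$ whose interior contains the compact set in the definition of a library.
Add the tails that start at these states, and denote their index set by $I_0$.

Choose $a_i>0$ so small that \eqref{eq:summable} holds with $a_i$ in place of $\pi_i$.
The vectors $x_j(0)$, $j\in I_0$, positively span $\BBR^n$.
Increasing the corresponding $a_j$ and normalizing, we obtain
\begin{align*}
    \sum_i a_ix_i(0)=0,\qquad\sum_i a_i=1.
\end{align*}
Choose $\eta\in(0,1)$ such that all terminal states lie in $(1-\eta)P$.
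Then
\begin{align}
    x_i(T_i)=(1-\eta)\sum_jQ_{ij}x_j(0),
    \label{eq:restart}
\end{align}
where $Q$ is row stochastic and $Q_{ij}=0$ for $j\notin I_0$.
With $a$ regarded as a row vector, define
\begin{align*}
    \pi\isdef\eta\sum_{l=0}^\infty(1-\eta)^l\,aQ^l.
\end{align*}
This probability vector satisfies $\pi=\eta a+(1-\eta)\pi Q$.
In particular, $\pi_i=\eta a_i$ outside $I_0$, which gives \eqref{eq:summable}.
Multiplying \eqref{eq:restart} by $\pi_i$ and summing gives \eqref{eq:balance}.

By \eqref{eq:restart} and Jensen's inequality,
\begin{align*}
    e^{\zeta^\rmT x_i(T_i)}\le\eta+(1-\eta)\sum_jQ_{ij}e^{\zeta^\rmT x_j(0)}.
\end{align*}
Hence the left side of \eqref{eq:jensen} is at least
\begin{align*}
    \eta\sum_ja_j\big(e^{\zeta^\rmT x_j(0)}-1-\zeta^\rmT x_j(0)\big).
\end{align*}
Every term is nonnegative.
If $P$ contains the ball of radius $d$ about the origin, then $\zeta^\rmT x_j(0)\ge d|\zeta|$ for some $j\in I_0$.
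Thus \eqref{eq:jensen} holds with $c=\frac12\eta d^2\min_{j\in I_0}a_j$.
\end{proof}

With these weights, define the finite measure $\mu_0$ by
\begin{align}
    \int F\,\rmd\mu_0\isdef\sum_i\pi_i\int_0^1\!\!\int_0^{T_i}\!F(\lambda x_i(t),\lambda v_i(t))\,\rmd t\,\rmd\lambda.
    \label{eq:occupation}
\end{align}
Define $(x_{\rm e},v_{\rm e})\isdef-\tau^{-1}\int(\xi,w)\rmd\mu_0$, where $\tau>0$ is so large that $(x_{\rm e},v_{\rm e})\in\SC$ and $x_{\rm e}\in\SH$.
Let $\mu$ be the probability measure obtained by adding a point mass $\tau$ at $(x_{\rm e},v_{\rm e})$ to $\mu_0$ and normalizing.
Neither $A$ nor $B$ enters this construction.

\begin{theorem}
\label{thm:library}
For every library for $\SH$, the measure $\mu$ is a lifting measure for $\SH$.
Consequently, \eqref{eq:feedback} is an admissible analytic stabilizing feedback on all of $\SH$.
\end{theorem}

\begin{proof}
Since $\SC$ is convex and contains the origin, $\mu$ is carried by $\SC$.
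Since $B$ has full column rank, $|v_i|$ is bounded by a constant times $|x_i|+|\dot x_i|$.
Thus \eqref{eq:summable} gives the integrability in (a), and the point mass makes the mean zero.

For $0\le\lambda<1$, the point $\lambda x_i(t)$ lies in $\SH$.
An open half-space that meets $\SH$ contains a visited state, and therefore contains $\lambda x_i(t)$ for a set of $(\lambda,t)$ of positive measure.
This proves (b).

By \eqref{eq:balance}, $Ax_{\rm e}+Bv_{\rm e}=0$, so the point mass does not contribute to $\Delta$.
For each $i$ and $\lambda$,
\begin{align*}
    &-\int_0^{T_i}\lambda\zeta^\rmT(Ax_i+Bv_i)e^{\lambda\zeta^\rmT x_i}\rmd t\\
    &\qquad=e^{\lambda\zeta^\rmT x_i(0)}-e^{\lambda\zeta^\rmT x_i(T_i)}.
\end{align*}
Applying \eqref{eq:jensen} at $\lambda\zeta$ and integrating over $\lambda$ proves (c).
\end{proof}

\begin{remark}
\label{rem:rank}
If $B$ has dependent columns, replace $\|\dot x_i\|_\infty$ by $\|v_i\|_\infty$ in \eqref{eq:summable}.
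Theorem \ref{thm:library} and Theorems \ref{thm:exact} and \ref{thm:optimal} below then hold with the same proofs.
\end{remark}

\begin{remark}
The library need not come from a feedback law, and its trajectories need not converge.
A single trajectory is enough if the origin and its terminal state are interior to its convex hull.
The average over $\lambda$ in \eqref{eq:occupation} removes all mass from the boundary of $\SH$, which makes $V$ a barrier.
\end{remark}

The next theorem shows that the construction can cover every interior feasible state.

\begin{theorem}
\label{thm:exact}
The following sets have lifting measures:
\begin{enumerate}
\item[$i)$] the interior $\SD$ of the recoverable region;
\item[$ii)$] the interior of every bounded convex set $K$ such that $0\in\inte K$ and each point of $K$ starts an admissible trajectory that stays in $K$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

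\begin{proof}
$i)$ Fix a closed ball in $\SD$ centered at the origin and a countable dense subset of $\SD$.
From each point of this subset, follow an admissible trajectory that converges to the origin, and stop at a positive time at which it is in the ball.
All visited states belong to $\SR$, and the convex hull of the initial states is $\SD$.
These trajectories form a library for $\SD$, so Theorem \ref{thm:library} applies.

$ii)$ Replace $\SC$ by $\SC\cap(\overline K\times\BBR^m)$, so that $\SR\subset\overline K$.
By $i)$, it suffices to show that $\lambda_0K\subset\SR$ for each $\lambda_0\in(0,1)$.
Choose $\delta\in(0,1)$ with $\delta K\subset\SR$, and let $s\isdef\delta(1-\lambda_0)$.

Let $y\in K$ and $0<\lambda\le\lambda_0$.
Take an admissible trajectory $x^{\rm a}$ from $y$ that stays in $K$, and an admissible trajectory $x^{\rm b}$ from $\delta y$ that converges to the origin.
The combination
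\begin{align*}
    (1-s)\lambda\,x^{\rm a}+(s\lambda/\delta)\,x^{\rm b}
\end{align*}
starts at $\lambda y$.
Its coefficients sum to at most one, so it is admissible with the same combination of inputs.
Since $x^{\rm b}\to0$, it enters $(1-s/2)\lambda K$ in finite time.
Finitely many repetitions lead from $\lambda_0K$ into $\delta K\subset\SR$.
\end{proof}

Every compact subset of $\SD$ is already covered by a finite library.
It suffices to choose finitely many initial states whose convex hull contains, in its interior, that subset and the ball used in the proof.

The measure can also be adapted to a cost.
Let $\ell\colon\BBR^{n+m}\to[0,\infty)$ be convex, with $\ell(x,v)=O(|x|^2+|v|^2)$ near the origin.
Let $J^*(y)$ be the infimum of $\int_0^\infty\ell(x,v)\rmd t$ over the admissible trajectories from $y$ that converge to the origin.

\begin{theorem}
\label{thm:optimal}
Let $(A,B)$ be controllable, let $\SK\subset\SD$ be compact, and let $\varepsilon>0$.
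Then $\SD$ has a lifting measure whose feedback \eqref{eq:feedback} satisfies
\begin{align*}
    \int_0^\infty\ell(x,v)\,\rmd t\le J^*(x(0))+\varepsilon
    \quad\text{for all }x(0)\in\SK.
\end{align*}
\end{theorem}

The proof is given in Appendix \ref{ap:optimal}.

\subsection{Controller Synthesis}

The feedback \eqref{eq:feedback} prescribes $v$ and requires the inverse of $\psi$.
We now generate $u$ without $f$ or $G$, and we track $\phi(x)$ by a differential equation.
Let Assumptions \ref{ass:uncertainty} and \ref{ass:authority} hold, and let $\mu$ be a lifting measure for $\SH$.
By Proposition \ref{prop:lifting}, $\SH\subset\SSS$.
Define
\begin{align}
    \Gamma(\zeta)&\isdef\int\big(1+|A\xi+Bw|^2\big)e^{\zeta^\rmT\xi}\rmd\mu,\\
    h(\zeta)&\isdef\tr\big(H(\zeta)^{-1}\big).
\end{align}
For the measure of Theorem \ref{thm:library}, $A\xi+Bw$ equals $\lambda\dot x_i(t)$ along the library and zero at the point mass.
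Thus $\Gamma$ is also computed without a model.

The controller states are $\hat\zeta\in\BBR^n$ and $k>0$.
Define
\begin{align}
    r\isdef x-\psi(\hat\zeta),\qquad q\isdef h(\hat\zeta)|r|.
\end{align}
On the open set where $4Rq<1$, the controller is
\begin{align}
    u&=\sat\big(-k\,\Gamma(\hat\zeta)B^\rmT\hat\zeta\big),
    \label{eq:u}\\
    \dot{\hat\zeta}&=\rho\,r,\qquad
    \rho\isdef\frac{k^2\,\Gamma(\hat\zeta)h(\hat\zeta)^3(1+|\hat\zeta|^2)}{1-16R^2q^2},
    \label{eq:zetahat}\\
    \dot k&=|x|^2+|\hat\zeta|^2,
    \label{eq:k}
\end{align}
where $\sat$ is the componentwise projection on $\SU$.
The initial values must satisfy $k(0)>0$ and $4Rq(0)<1$.
For $x(0)\in\SH$, the latter holds whenever $\hat\zeta(0)$ is close enough to $\phi(x(0))$.
No later inversion of $\psi$ is needed.

\subsection{Stability Analysis}

The analysis first bounds the error in the lifted coordinate and then adds this error to $V$.

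\begin{proposition}
\label{prop:inversion}
The functions $\log Z$, $\log\Gamma$, and $\log h$ are Lipschitz with constant $2R$.
If $4Rq<1$, then $x\in\SH$ and $|\hat\zeta-\phi(x)|\le2q$.
Along \eqref{eq:zetahat}, whenever $r\ne0$,
\begin{align}
    \dot q\le h|\dot x|-\tfrac12\rho|r|.
    \label{eq:qdot}
\end{align}
\end{proposition}

\begin{proof}
Since $|\xi|\le R$, the claims for $Z$ and $\Gamma$ are immediate, and $\mu_{\zeta'}\le e^{2R|\zeta'-\zeta|}\mu_\zeta$.
A variance is the least mean-square deviation from a constant, so $H(\zeta')\preceq e^{2R|\zeta'-\zeta|}H(\zeta)$.
This proves the claim for $h$.

Next, $\dot r=\dot x-\rho Hr$ and $H\succeq h^{-1}I$.
Therefore
\begin{align*}
    \dot q\le2Rq\,\rho|r|+h|\dot x|-\rho|r|,
\end{align*}
which gives \eqref{eq:qdot}.

This computation holds for any positive $\rho$.
Freeze $x$, take $\rho=1$, and start from $\hat\zeta$.
While $r\ne0$, we have $\dot q\le-\frac12|\dot{\hat\zeta}|$, so the path has length at most twice the initial value of $q$.
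It converges to an equilibrium, at which $\psi$ takes the value $x$.
\end{proof}

Define $\zeta\isdef\phi(x)$, $\tilde\zeta\isdef\hat\zeta-\zeta$, and
\begin{align}
    W\isdef V(x)+\tfrac12|\tilde\zeta|^2.
\end{align}
By Proposition \ref{prop:inversion}, $|\tilde\zeta|\le1/(2R)$.
Each of $Z$, $\Gamma$, and $h$ therefore varies by at most a factor $e$ on the segment from $\zeta$ to $\hat\zeta$.
Below, $\Delta$ and $Z$ are evaluated at $\zeta$, and $\Gamma$ and $h$ at $\hat\zeta$.
The positive constants $c$ and $C$ may change from line to line.

\begin{proposition}
\label{prop:Wdot}
There are $c,C>0$, depending only on the plant and $\mu$, such that
\begin{align}
    \dot W\le{}&-\frac1Z\Big(c|\zeta|^2-\frac Ck\min\{1,|\zeta|^2\}\Big)\nn\\
    &-k\Gamma h^2\big(ck(1+|\hat\zeta|^2)-C\big)|\tilde\zeta|^2.
    \label{eq:Wdot}
\end{align}
\end{proposition}

\begin{proof}
Let $u^*\isdef G^{-1}(\kappa(\zeta)-f)$, which belongs to $\SU$ by Assumption \ref{ass:authority}.
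By \eqref{eq:Vdot},
\begin{align*}
    \dot V=-\Delta/Z+\zeta^\rmT BG(u-u^*).
\end{align*}
The component $u_j$ minimizes $\frac12s^2+k\Gamma(B^\rmT\hat\zeta)_js$ over its interval.
Hence
\begin{align*}
    (B^\rmT\hat\zeta)_j(u_j-u_j^*)\le\frac{(u_j^*)^2-u_j^2}{2k\Gamma}.
\end{align*}
Multiplying by $G_{jj}$ and summing gives
\begin{align}
    \dot V\le-\frac\Delta Z+\frac{\overline g|u^*|^2-\underline g|u|^2}{2k\Gamma}
    +C|\tilde\zeta|(|u|+|u^*|).
    \label{eq:first}
\end{align}

Next, $\dot\zeta=H(\zeta)^{-1}\dot x$ and $|\dot x|\le C(|x|+|u|)$.
Integrating $H$ along the segment from $\zeta$ to $\hat\zeta$ gives $-\tilde\zeta^\rmT r\ge c|\tilde\zeta|^2/h$.
Thus
\begin{align}
    \frac{\rmd}{\rmd t}\frac{|\tilde\zeta|^2}2
    \le-\frac{c\rho}h|\tilde\zeta|^2+Ch|\tilde\zeta|(|x|+|u|).
    \label{eq:second}
\end{align}
Since $h\ge R^{-2}$, Young's inequality bounds the sum of the last terms of \eqref{eq:first} and \eqref{eq:second} by
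\begin{align*}
    \frac{\underline g(|x|^2+|u|^2+|u^*|^2)}{2k\Gamma}+Ck\Gamma h^2|\tilde\zeta|^2.
\end{align*}
The terms in $|u|^2$ cancel.

Finally,
\begin{align}
    |x|^2+|u^*|^2\le C\min\{1,|\zeta|^2\}\,\Gamma/Z.
    \label{eq:third}
\end{align}
For $|\zeta|\le1$, this holds because $\psi$ and $\kappa$ are smooth and vanish at zero, and $\Gamma(\zeta)\ge Z(\zeta)$.
For $|\zeta|>1$, use $|x|\le R$ and $|\kappa(\zeta)|^2\le\int|w|^2\rmd\mu_\zeta\le C\Gamma/Z$, where the last bound follows from the rank of $B$.
Adding \eqref{eq:first} and \eqref{eq:second}, and using \eqref{eq:Delta}, \eqref{eq:zetahat}, and \eqref{eq:third}, yields \eqref{eq:Wdot}.
\end{proof}

\begin{theorem}
\label{thm:adaptive}
Let Assumptions \ref{ass:basic}--\ref{ass:authority} hold, and let $\mu$ be a lifting measure for $\SH$.
Let $x(0)\in\SH$, $k(0)>0$, and $4Rq(0)<1$.
Then every maximal solution of \eqref{eq:plant}, \eqref{eq:actuator}, \eqref{eq:u}--\eqref{eq:k} exists for all $t\ge0$, and
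\begin{enumerate}
\item[$i)$] $x$ remains in a compact subset of $\SH$, and $u(t)\in\SU$;
\item[$ii)$] $\hat\zeta$, $k$, $\rho$, and $u$ are bounded;
\item[$iii)$] $x(t)\to0$ and $u(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the maximal interval of existence in $\{4Rq<1\}$.
There, $k\ge k(0)$ and $|\tilde\zeta|\le1/(2R)$.
By \eqref{eq:Wdot}, there is $d>0$ such that $\dot W\le0$ whenever $|\zeta|\ge d$.
Consequently,
\begin{align*}
    W(t)\le\max\Big\{W(0),\ \max_{|\zeta|\le d}V(\psi(\zeta))+\frac1{8R^2}\Big\}.
\end{align*}
Hence $x$ stays in a compact subset of $\SH$.
The signals $\zeta$ and $\hat\zeta$ are bounded, and $Z$, $\Gamma$, and $h$ are bounded above and away from zero.

If $k$ reaches $2C/c$, with the constants of \eqref{eq:Wdot}, then from that time on
\begin{align*}
    \dot W\le-c_1(|\zeta|^2+|\tilde\zeta|^2)\le-c_2\dot k
\end{align*}
for some $c_1,c_2>0$.
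Since $W\ge0$, $k$ is bounded whether or not it reaches this value.
It follows that $u$ and $\dot x$ are bounded.

For $q>0$, \eqref{eq:qdot} now gives
\begin{align*}
    \dot q\le c_3-\frac{c_4\,q}{1-16R^2q^2}
\end{align*}
with $c_3,c_4>0$.
Thus $4Rq$ stays away from one, and $\rho$ is bounded.
The solution remains in a compact subset of its domain and is therefore global.
Finally, $\dot k$ is integrable and has a bounded derivative.
By Barbalat's lemma, $x\to0$ and $\hat\zeta\to0$, and hence $u\to0$.
\end{proof}

\begin{corollary}
\label{cor:adaptive}
Let $\SSS$ be compact and convex with $0\in\inte\SSS$, let $(A,B)$ be as in Assumption \ref{ass:basic}, and let Assumption \ref{ass:uncertainty} hold.
\begin{enumerate}
\item[$i)$] Let $\SU=\BBR^m$, and let $K$ be the set of states from which some locally bounded control keeps $x$ in $\SSS$ forever.
One controller, determined by $A$, $B$, and $\SSS$, solves the adaptive problem on all of $\inte K$ for all such $f$ and $G$.
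\item[$ii)$] Let $f=0$, let $G$ be constant, and let $0\in\inte\SU$.
Given a library for $\SH$ of safe state and control records from the plant, the adaptive problem is solved on all of $\SH$ without knowledge of $A$ or $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $i)$, take $\SC=\SSS\times\BBR^m$.
Since \eqref{eq:actuator} can be solved for $u$, the set $K$ does not depend on $f$ or $G$, and it satisfies part $ii)$ of Theorem \ref{thm:exact}.
For $ii)$, take $\SC=\SSS\times G\SU$ and use Theorem \ref{thm:library}.
The condition on $\tau$ can be checked from the recorded controls, and $Z$ and $\Gamma$ then involve only the state records.
In both cases, Theorem \ref{thm:adaptive} applies.
\end{proof}

\begin{remark}
In the design of \cite{source}, every state with zero velocity and zero inverse-gain estimate is an equilibrium.
The positive gain $k$ avoids such equilibria.
No parameter is estimated here.
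\end{remark}

\section{Application to a DC Motor}
\label{sec:motor}

The plant of \cite{source}, which includes the motor without inductance, is
\begin{align*}
    \dot x_1=g_1(x_1)x_2,\qquad
    \dot x_2=f_2(x)\Theta_1+g_2(x)u\Theta_2.
\end{align*}
Suppose that, on the closed box, $g_1$ and $g_2$ are continuous and nonzero, $f_2$ is Lipschitz with $f_2(x_1,0)=0$, and $g_2\Theta_2$ is nonzero with known sign.
For an interior setpoint $x_{1\rmd}$, replace $x_1$ by $\int_{x_{1\rmd}}^{x_1}\rmd s/g_1(s)$.
The plant becomes \eqref{eq:plant}, \eqref{eq:actuator} with a double integrator, and the box remains a box.
Part $i)$ of Corollary \ref{cor:adaptive} gives safety and convergence from its whole interior.
The same statement covers integrator chains of any order and coupled or asymmetric compact convex constraints, where the domain is the interior of the feasible set.

For the motor \eqref{eq:motor}, let $\theta_\rmd$ be an interior setpoint, and take $x=(\theta-\theta_\rmd,\omega,I_{\rm a})$, $B=(0,0,1)^\rmT$, $f=0$, and $G=1/L_{\rm a}$.
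All six coefficients may be unknown, including those outside the input channel.
Record finitely many maneuvers that respect symmetric limits on the angle, speed, current, and voltage.
Suppose that the origin and their terminal states lie in the interior $\SH$ of their convex hull.
Every equilibrium of \eqref{eq:motor} has zero voltage, so $v_{\rm e}=0$ and the voltage need not be recorded.
By part $ii)$ of Corollary \ref{cor:adaptive}, the law $u=\sat(-k\Gamma(\hat\zeta)\hat\zeta_3)$ with \eqref{eq:zetahat} and \eqref{eq:k} respects all four limits and drives $\theta$ to $\theta_\rmd$ from every state in $\SH$.

\section{Conclusions}
\label{sec:conclusions}

For a stabilizable linear system with convex constraints around the origin, the log-Laplace transform of an occupation measure supplies a lifting, a feedback, and a strict barrier Lyapunov function together.
The lifting can cover the whole interior of the recoverable region, and it supports an explicit adaptive law under Assumptions \ref{ass:uncertainty} and \ref{ass:authority}.

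The exact construction uses an infinite library, and the size of a finite approximation can grow exponentially with the dimension.
The analysis assumes exact records, measurements, and integrals, and the gains can be very large near the boundary.
The performance bound applies to the nominal feedback only.
Nonconvex constraints and unknown nonlinearities outside the input channel are not covered.

\appendices
\section{Cost of the Lifted Feedback}
\label{ap:optimal}

This appendix proves Theorem \ref{thm:optimal}.
Assume that $0\in\SK$, which is no loss, and fix $\gamma\in(0,1)$.

\textit{Trajectories.}
By controllability, a small state $y$ can be steered to the origin in unit time with $(x,v)=O(|y|)$.
Hence the infimum $J^*$ is unchanged if the trajectories must reach the origin in finite time.
On $\SD$, the function $J^*$ is finite and convex, and thus continuous.

Cover $\SK$ by finitely many compact sets, each interior to a simplex in $\SD$ on which $J^*$ varies by less than $\gamma$.
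Let $y_1,\dots,y_p$ be the vertices.
Choose admissible trajectories $(x_i,v_i)$ from $y_i$ with $x_i(T_i)=0$ and $T_i>0$, and choose $\delta>0$, such that
\begin{align*}
    J_i\isdef\int_0^{T_i}\ell_i\,\rmd t<J^*(y_i)+\gamma,
    \qquad\ell_i\isdef\ell(x_i,v_i)+\delta.
\end{align*}
Let $\SH$ be the interior of the convex hull of the visited states.
Then $\SK\subset\SH\subset\SD$.

\textit{The measure.}
Choose $\lambda_0>0$ so small that, for all $\lambda\in(-\lambda_0,1)$,
\begin{align*}
    \lambda(x_i,v_i)\in\SC,\quad\lambda x_i\in\SH,\quad
    \ell(\lambda x_i,\lambda v_i)\le\ell_i.
\end{align*}
For $\lambda\ge0$, these follow from convexity, and for small $\lambda<0$, from boundedness of the trajectories.
Let $\chi$ be a positive probability density on $(-\lambda_0,1)$ with mean zero.
For $\beta>0$, define $\omega_i(t)\isdef\exp(-\beta\int_t^{T_i}\ell_i\,\rmd s)$ and
\begin{align}
    \int F\,\rmd\mu_1\isdef\frac1p\sum_i\iint F(\lambda x_i,\lambda v_i)\,\omega_i\,\rmd t\,\chi\,\rmd\lambda.
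    \label{eq:mu1}
\end{align}
Let $\mu$ be $\mu_1$ plus a unit point mass at the origin.
We compute $Z$ and $\Delta$ from this unnormalized measure, so $Z\ge1$.
Normalization leaves $\psi$, $\kappa$, and $\Delta/Z$ unchanged, and it shifts $\log Z$ by at most $\log(1+\max_iT_i)$.

Define a measure $\sigma$ on $\BBR^n$ by
\begin{align*}
    \int F\,\rmd\sigma\isdef\frac1p\sum_i\int\Big(&\omega_i(0)F(\lambda y_i)\\
    &+\int_0^{T_i}F(\lambda x_i)\dot\omega_i\,\rmd t\Big)\chi\,\rmd\lambda.
\end{align*}
It is a probability measure with mean zero.
Let $M(\zeta)\isdef\int e^{\zeta^\rmT\xi}\rmd\sigma\ge1$.
Integration by parts in $t$ gives
\begin{align*}
    \Delta=M-1=\int\big(e^{\zeta^\rmT\xi}-1-\zeta^\rmT\xi\big)\rmd\sigma.
\end{align*}
The origin is interior to the convex hull of the $y_i$, so \eqref{eq:Delta} follows as in Proposition \ref{prop:weights}.
The measure $\mu$ has compact support and mean zero, and (b) holds as in Theorem \ref{thm:library}.
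Its normalization is therefore a lifting measure for $\SH$.

\textit{Dissipation of the cost.}
We claim that, for all large $\beta$ and all $\zeta$,
\begin{align}
    \beta\,\ell(\psi,\kappa)\le(1+\gamma)\Delta/Z.
    \label{eq:cost}
\end{align}
From here on, $C$ denotes constants independent of $\beta$ and $\zeta$.
Since $\dot\omega_i=\beta\ell_i\omega_i$, Jensen's inequality gives $\beta\ell(\psi,\kappa)\le M/Z$.
This proves \eqref{eq:cost} when $M\ge1+1/\gamma$.

Suppose that $M<1+1/\gamma$.
The measure $\mu_1$ has mean zero, and its $\xi$-marginal is at most $\sigma/(\beta\delta)$.
Therefore
\begin{align*}
    Z|(\psi,\kappa)|\le\frac C\beta\int|e^{\zeta^\rmT\xi}-1|\,\rmd\sigma.
\end{align*}
Moreover,
\begin{align*}
    \int(e^{\zeta^\rmT\xi/2}-1)^2\rmd\sigma&=M(\zeta)-2M(\zeta/2)+1\le\Delta,\\
    \int(e^{\zeta^\rmT\xi/2}+1)^2\rmd\sigma&\le2(M+1)\le C.
\end{align*}
By the Cauchy--Schwarz inequality, $|(\psi,\kappa)|^2\le C\Delta/(\beta Z)^2$.
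This is uniformly small for large $\beta$, so the quadratic bound on $\ell$ gives $\beta\ell(\psi,\kappa)\le C\Delta/(\beta Z)$.
Hence \eqref{eq:cost} holds in this case too.

\textit{Size of the Lyapunov function.}
Restrict \eqref{eq:mu1} to one index $i$, $t\in[0,s]$, and $\lambda\in[1-s,1)$.
Since $\omega_i\ge e^{-\beta J_i}$, Jensen's inequality gives
\begin{align*}
    \SV(\zeta)\ge\zeta^\rmT y_i'-\beta J_i-C,
\end{align*}
where $y_i'$ is the mean of $\lambda x_i(t)$ on this window with respect to $\chi\,\rmd t\,\rmd\lambda$, and $C$ depends on $s$.
Thus $V(y_i')\le\beta J_i+C$.
The point $y_i'$ does not depend on $\beta$ and tends to $y_i$ as $s\to0$.
Fix $s$ so small that each perturbed simplex still contains its compact piece of $\SK$.
By convexity,
\begin{align}
    V(y)\le\beta(J^*(y)+2\gamma)+C,\qquad y\in\SK.
    \label{eq:Vbound}
\end{align}
Now fix $\beta$ so large that \eqref{eq:cost} holds and $C/\beta\le\gamma$.

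\textit{Extension to $\SD$.}
Normalize $\mu$, and let $\mu_\SD$ be a lifting measure for $\SD$ from Theorem \ref{thm:exact}.
For $0<\eta<1$, the mixture $(1-\eta)\mu+\eta\mu_\SD$ satisfies Definition \ref{def:measure} for $\SD$.
Its feedback vanishes at the origin.
By the implicit function theorem, this feedback converges to that of $\mu$ in $C^1$ on compact subsets of $\SH$ as $\eta\to0$.

Keep the function $V$ of $\mu$, and fix a sublevel set that contains $\SK$.
On this convex set, the two feedbacks differ by $o(1)|x|$.
Since $\ell$ is convex, nonnegative, and at most quadratic, its Lipschitz constant on the ball of radius $d$ is $O(d)$ as $d\to0$.
Both $\dot V$ and $\ell$ therefore change by $o(1)|x|^2$, whereas $\Delta/Z\ge c|x|^2$.
For small $\eta$, \eqref{eq:Vdot} and \eqref{eq:cost} give $\beta\ell\le-(1+2\gamma)\dot V$ along the new closed loop, with $\dot V<0$ away from the origin.
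The sublevel set is invariant, and \eqref{eq:Vbound} yields
\begin{align*}
    \int_0^\infty\ell(x,v)\,\rmd t\le(1+2\gamma)\big(J^*(x(0))+3\gamma\big)
\end{align*}
for $x(0)\in\SK$.
Since $J^*$ is bounded on $\SK$, a sufficiently small $\gamma$ proves the theorem.
\hfill$\square$

\end{document}
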